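# A short correctness proof of the bypass graph algorithm for extended pairwise alignment

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lagrangian approach of Althaus and Canzar to multiple sequence alignment rests on the theorem that a dynamic program, augmented by a *bypass graph*, computes optimal extended pairwise alignments. These are alignments with affine gap costs that pay a nonnegative penalty once for each obstacle containing a match. We give a short, self-contained proof for the same graph and recurrences, with one misprinted condition restored to its symmetric form. An induction over cells, which chooses only the last move of a path, provides the required paths. A telescoping sum evaluates these paths and bounds all others.

**Keywords** Sequence comparison · Dynamic programming · Longest paths

## 1 Introduction

Upper bounds for multiple sequence alignment can be obtained by aligning the sequences in pairs and penalizing conflicts between the pairs. We begin with the notation for the resulting two-sequence problem.

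Let $s$ and $t$ be strings of lengths $n_s,n_t\ge1$. A *cell* is an integer point $(x,y)$ with $0\le x\le n_s$ and $0\le y\le n_t$; it lies in column $x$ and row $y$. We write $p\le q$ or $p<q$ if the inequality holds in both coordinates.

An alignment of $s_1\dots s_x$ and $t_1\dots t_y$ that aligns $s_x$ with $t_y$ is described by a chain
$$(0,0)=p_0<p_1<\dots<p_k=(x,y),$$
whose *matches* $p_1,\dots,p_k$ are the pairs of aligned positions. A match $p=(i,j)$ has weight $w(p)=w(s_i,t_j)$. For $p\le q$ let
$$\gamma(p,q)=w_{\rm ext}\|q-p\|_1+w_{\rm open}\,d(p,q),$$
where $d(p,q)$ is the number of coordinates in which $p$ and $q$ differ. With $q_h=p_h-(1,1)$, the *score* of the alignment under affine gap costs is $\sum_{h=1}^k\bigl(\gamma(p_{h-1},q_h)+w(p_h)\bigr)$. An alignment of the complete strings is described by any chain starting at $(0,0)$, possibly with $k=0$, and its score has the additional term $\gamma(p_k,(n_s,n_t))$.

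For $1\le i\le n_s$ and $1\le j\le n_t$, the *blue* and the *red obstacle* with *origin* $(i,j)$ are
$$\mathcal O_b(i,j)=\{(x,y)\mid x\ge i,\ y\le j\},\qquad \mathcal O_r(i,j)=\{(x,y)\mid x\le i,\ y\ge j\}.$$
We are given a set $\mathcal O$ of obstacles with multipliers $\lambda(o)\ge0$, and write $\lambda(S)=\sum_{o\in S}\lambda(o)$. From now on, "obstacle" means a member of $\mathcal O$. Positions and comparisons of obstacles refer to their origins.

The *value* of an alignment is its score minus the multipliers of the obstacles that contain at least one of its matches. Maximizing the value is the *extended pairwise alignment problem*.

Althaus and Canzar (2008) solve this problem in time $O(n_sn_t+|\mathcal O|^3)$. Their main theorem, Theorem 4.3, asserts that their recurrences are correct, and we give a simpler proof of it. Section 2 reviews the original argument and Sect. 3 outlines the new one. The algorithm and the full proof are in Sect. 4.

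## 2 Previous work

Without obstacles, the problem is solved by the dynamic program of Gotoh (1982). Obstacles arise from dualizing the lifted mixed cycle inequalities in the integer programming formulation of multiple alignment (Reinert 1999; Althaus et al. 2006). The Lagrangian approach is presented in Althaus and Canzar (2007a, 2007b, 2008) and in the thesis of Canzar (2008). We compare with the journal proof of 2008, and know of no simpler one.

That proof connects two consecutive matches by walking forward through the grid until the walk is blocked. It then builds a sequence of conflicting pairs of obstacles by extremal rules that depend on the destination. The length of this detour is found by an induction that maintains two sets of obstacles, using four set identities and a case distinction on the colours of earlier edges (their Lemma 4.4). Walks and detours are then spliced (their Lemma 4.5). Finally, an arbitrary path is bounded by comparison with the constructed one, an argument written out for paths that visit the bypass graph once (their Lemma 4.6).

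The graph, its arc lengths, the running time and the reduction to two consecutive matches are all due to Althaus and Canzar. They also use extremal obstacles, and observe that a charge and a later refund cancel. We express that cancellation by node potentials, a standard device for path problems (Edmonds and Karp 1972; Johnson 1977). No result from these papers is assumed in our proof.

## 3 Outline

Fix the previous match $p$, and call an obstacle $o$ *new* if $p<o$. Until the next match, the algorithm charges a new obstacle when a path enters it, and may refund the charge when the path leaves it. It therefore suffices to find a path that misses no refund.

We look for the last move of such a path. If neither grid step into a cell $q$ will do, then a new blue obstacle in the row of $q$ conflicts with a new red obstacle in its column. The leftmost and the lowest of these form a bypass node that depends only on $p$ and $q$. This node can be reached either from the grid or from the node associated in the same way with an earlier cell. Thus one induction serves all destinations, and it keeps no record of the earlier part of the path.

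## 4 Solving the extended pairwise alignment problem

Everything below is symmetric under exchanging the two strings, and with them the coordinates and the colours. We usually spell out only the blue case.

### 4.1 Simple algorithm

**Definition 4.1** (Enclosing obstacles) The set of obstacles *enclosing* the cell $(x,y)$ is
$$\mathcal Q(x,y)=\{\mathcal O_b(i,j)\mid i\le x,\ j>y\}\cup\{\mathcal O_r(i,j)\mid i>x,\ j\le y\}.$$
A move from a cell $c$ to a cell $c'\ge c$ *enters* the obstacles in $\mathcal Q(c')\setminus\mathcal Q(c)$ and *leaves* those in $\mathcal Q(c)\setminus\mathcal Q(c')$.

Explicitly, for a move from $(x,y)$ to $(x',y')$,
$$
\begin{aligned}
\mathcal O_b(i,j)\text{ is entered}&\iff x<i\le x'\text{ and }j>y',\\
\mathcal O_b(i,j)\text{ is left}&\iff i\le x\text{ and }y<j\le y'.
\end{aligned}\tag{1}
$$
In particular, a horizontal move leaves only red obstacles, and a vertical move only blue ones. For $p\le q$ put
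$$N_p(q)=\{o\in\mathcal Q(q)\mid p<o\},\qquad \Phi_p(q)=\gamma(p,q)-\lambda(N_p(q)).$$
Also let $R(x,y)=\{\mathcal O_b(x,j)\mid j\ge y\}\cup\{\mathcal O_r(i,y)\mid i\ge x\}$.

Charge every obstacle to the first match it contains. If $p_{h-1}=(x',y')$ and $p_h=(x,y)$, then $\mathcal O_b(i,j)$ is charged to $p_h$ exactly when $x'<i\le x$ and $j\ge y$. Those with $i=x$ are the blue members of $R(p_h)$, and those with $i<x$ are the blue members of $N_{p_{h-1}}(q_h)$. Hence the value of an alignment of prefixes ending in the match $p_k$ is
$$\sum_{h=1}^k\Bigl(\Phi_{p_{h-1}}(q_h)+w(p_h)-\lambda(R(p_h))\Bigr).\tag{2}$$
One can maximize (2) by trying all predecessors of every match. The improved algorithm instead realizes $\Phi_p(q)$ as the length of a longest path.

### 4.2 Improved algorithm

Obstacles $b=\mathcal O_b(l,y)$ and $r=\mathcal O_r(x,m)$ *conflict* if $l\le x$ and $m\le y$. The pair then has *base* $(l-1,m-1)$ and *tail* $(x,y)$.

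**Definition 4.2** (Bypass graph) The *bypass nodes* are the conflicting pairs. A *blue edge* leads from a node $(a,r)$ to a node $(b,r)$ if $a<b$ and no blue obstacle $o$ satisfies $a<o<b$. If the two tails are $(x,y')$ and $(x,y)$, and $b=\mathcal O_b(l,y)$, this edge *refunds* the obstacles in
$$\mathcal Q^+=\{\mathcal O_b(i,j)\mid l\le i\le x,\ y'<j\le y\}.\tag{3}$$
These are the obstacles contained in $b$ that the move between the tails leaves. *Red edges* and their refunds are defined symmetrically.

The full graph has in addition four *grid nodes* $D(c),H(c),V(c),B(c)$ for every cell $c$, of *rank* $\rho=0,1,1,2$, respectively. A bypass node has rank $2$, and its cell is its tail.

A *diagonal arc* of length $w(c)-\lambda(R(c))$ leads from each grid node of $c-(1,1)$ to $D(c)$. All other arcs are called *gap arcs*:

- *horizontal steps* from $(x-1,y)$ to $(x,y)$, of types $D\to H$, $H\to H$, $V\to B$, $B\to B$;
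- *vertical steps* from $(x,y-1)$ to $(x,y)$, of types $D\to V$, $V\to V$, $H\to B$, $B\to B$;
- *entry arcs* to each bypass node from the four grid nodes of its base;
- the blue and red edges;
- an *exit arc* from each bypass node to the $B$-node of its tail.

A gap arc from a node $u$ in cell $c$ to a node $u'$ in cell $c'$ satisfies $c\le c'$ and has length
$$w_{\rm ext}\|c'-c\|_1+w_{\rm open}\bigl(\rho(u')-\rho(u)\bigr)-\lambda\bigl(\mathcal Q(c')\setminus\mathcal Q(c)\bigr)+\lambda(\mathcal Q^+),\tag{4}$$
where $\mathcal Q^+=\emptyset$ unless the arc is a blue or red edge.

The algorithm computes the *value* of every node, that is, the maximum length of a path to it from $D(0,0)$, or $-\infty$ if there is none. Maximizing over incoming arcs gives recurrences (3)–(8) of Althaus and Canzar (2008).

*Remark* Their Definition 4.2 prints the refund condition "$i\ge l$, $j\le m$" for both colours, where $(l,m)$ is the origin of the obstacle that the edge introduces. For red edges the inequalities must be reversed, as they are here. The appeal to symmetry in their proof shows that this is the intended reading.

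The literal reading would make the theorem false. Take $n_s=n_t=4$, $w(s_1,t_1)=1$, and all other match and gap weights $0$. Give multiplier $1$ to each of $b=\mathcal O_b(2,3)$, $r=\mathcal O_r(2,2)$, $r'=\mathcal O_r(3,3)$ and $r''=\mathcal O_r(3,1)$. No alignment has positive value, since $(1,1)\in r''$. Yet the path $D(0,0),D(1,1),(b,r),(b,r'),B(3,3),D(4,4)$ would refund $r''$ and have length $1$.

### 4.3 Complexity

There are at most $|\mathcal O|^2$ bypass nodes and $O(|\mathcal O|^3)$ edges. The pairs of equally coloured obstacles with none of that colour between them are found by testing all triples. By (1), (3) and the definition of $R$, every sum of multipliers in an arc length ranges over the origins in at most one rectangle per colour. Each length thus takes constant time once two-dimensional prefix sums have been computed.

The graph is acyclic, because all arcs except exit arcs increase $x+y$, and exit arcs cannot be consecutive. All values are therefore obtained with $O(n_sn_t+|\mathcal O|^3)$ operations.

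### 4.4 Correctness

**Theorem 4.3** (Althaus and Canzar) *Let the match weights, $w_{\rm open}$ and $w_{\rm ext}$ be arbitrary real numbers, and let the multipliers be nonnegative. For $1\le x\le n_s$ and $1\le y\le n_t$, the value of $D(x,y)$ in the graph of Sect. 4.2 is the maximum value of an alignment of $s_1\dots s_x$ and $t_1\dots t_y$ that aligns $s_x$ with $t_y$. The largest value of a grid node of $(n_s,n_t)$ is the maximum value of an alignment of $s$ and $t$.*

A *gap path* is a path, possibly empty, consisting of gap arcs. Relative to a fixed cell $p$, an obstacle $o$ is *new* if $p<o$. A gap arc is *tight* if it refunds every new obstacle it leaves, and a gap path is tight if all its arcs are.

*Proof* Lemmas 4.4 and 4.5 below give the following for all cells $p\le q$.

(a) Some tight gap path leads from $D(p)$ to a grid node of $q$.

(b) Every gap path from $D(p)$ to a grid node of $q$ has length at most $\Phi_p(q)$, with equality if it is tight.

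The arcs ending in $D$-nodes are exactly the diagonal arcs. Hence the cells of the $D$-nodes on a path from $D(0,0)$ to $D(x,y)$ form a chain $p_0<\dots<p_k=(x,y)$. The paths with a given chain are obtained by choosing, independently for each $h$, a gap path from $D(p_{h-1})$ to a grid node of $q_h$, followed by the diagonal arc to $D(p_h)$. By (a) and (b), such paths exist for every chain, and their maximum length is (2). Maximizing over chains proves the first claim.

For the second claim, append a gap path from $D(p_k)$ to a grid node of $(n_s,n_t)$. No obstacle encloses this cell, so the best such path has length $\gamma(p_k,(n_s,n_t))$, as required. □

The proof of (a) involves no weights.

**Lemma 4.4** *For all cells $p\le q$, a tight gap path leads from $D(p)$ to a grid node of $q$.*

*Proof* Fix $p$. Let $b_y$ be the leftmost new blue obstacle in row $y$, and $r_x$ the lowest new red obstacle in column $x$. If both exist and conflict, put $v(x,y)=(b_y,r_x)$. This bypass node has tail $(x,y)$.

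We show by induction on $x+y$ that tight paths from $D(p)$ reach a grid node of $q=(x,y)\ge p$, *and also $v(q)$ if it is defined*. It does not matter which grid node of a cell is reached, since steps and entry arcs are available from all four, and their tightness depends only on the cells.

If $q$ shares a coordinate with $p$, then $v(q)$ is undefined, and by (1) the straight path of steps from $p$ to $q$ leaves no new obstacle. So let $p<q$.

The vertical step into $q$ leaves exactly the obstacles $\mathcal O_b(i,y)$ with $i\le x$. The horizontal step leaves exactly the obstacles $\mathcal O_r(x,j)$ with $j\le y$. If $v(q)$ is undefined, one of the two steps is therefore tight, and we are done by induction.

Otherwise write $b_y=\mathcal O_b(l,y)$ and $r_x=\mathcal O_r(x,m)$. Exit arcs leave no obstacle, so it suffices to reach $v(q)$. Its base satisfies $p\le(l-1,m-1)<q$. If the entry arc is tight, we are again done by induction.

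If it is not, it leaves a new obstacle, which by symmetry we may assume to be blue. By (1), its origin lies in the rectangle
$$\{(i,j)\mid i<l,\ m\le j\le y\}.$$
Let $y'$ be the highest row in which this rectangle contains the origin of a new blue obstacle. Then $y'<y$ by the choice of $b_y$, and the origin of $b_{y'}$ lies in the rectangle. Thus $b_{y'}<b_y$, and $b_{y'}$ conflicts with $r_x$. So $v(x,y')$ is defined, and a tight path reaches it by induction. By the choice of $y'$,
$$\text{every new obstacle }\mathcal O_b(i,j)\text{ with }y'<j\le y\text{ has }i\ge l.\tag{5}$$
A blue obstacle $o$ with $b_{y'}<o<b_y$ would be new and would violate (5). Hence an edge leads from $v(x,y')$ to $v(q)$. It leaves exactly the obstacles $\mathcal O_b(i,j)$ with $i\le x$ and $y'<j\le y$. By (5) and (3) it refunds all the new ones among them, so it is tight. □

Statement (b) follows by summing one inequality along the path.

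**Lemma 4.5** *For nonnegative multipliers, every gap path from $D(p)$ to a grid node of $q$ has length at most $\Phi_p(q)$. Equality holds if the path is tight.*

*Proof* The empty path ends at rank $0$, and a nonempty path of steps in a single direction ends at rank $1$. Every other gap path advances in both coordinates and ends at rank $2$. So the first two terms of (4) sum to $\gamma(p,q)$ along the path.

Every obstacle that the path enters is new, by (1). Every obstacle that it refunds is new as well. Indeed, an entry arc starts at a base $\ge p$ and so ends at a pair of new obstacles. An edge replaces one obstacle $a$ of the pair by a larger one, and by (3) it refunds only obstacles larger than $a$.

Now consider an arc of the path, from cell $c$ to cell $c'$. The set $N_p(c')$ arises from $N_p(c)$ by adding the obstacles entered and removing the new obstacles left. The refunded obstacles are among those removed. Since $\lambda\ge0$,
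$$-\lambda\bigl(\mathcal Q(c')\setminus\mathcal Q(c)\bigr)+\lambda(\mathcal Q^+)\ \le\ \lambda(N_p(c))-\lambda(N_p(c')),$$
with equality if the arc is tight. As $N_p(p)=\emptyset$, the right-hand sides sum to $-\lambda(N_p(q))$. □

## 5 Conclusion

For affine gap costs and nonnegative multipliers, the correctness of the bypass graph algorithm reduces to the choice of a last move and a telescoping sum. The single property (5) shows both that the required bypass edge exists and that it refunds enough. Obstacles sharing a row or column, and paths that visit the bypass graph repeatedly, need no separate treatment. The algorithm and its running time are unchanged; we have not addressed whether the cubic dependence on $|\mathcal O|$ can be reduced.
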